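\documentclass{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{ax}{A}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\dom}{\trianglerighteq}
\newcommand{\rk}{\succsim}
\newcommand{\conv}{\rightsquigarrow}
\newcommand{\lo}{\underline{\ell}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Int}{int}

\begin{document}

\title[Ordinal characterization of $\chi^2$]{Ordinal characterization of the classical and quantum $\chi^{2}$ dissimilarity measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 39B22; Secondary 62G10, 62B15, 81P45}
\keywords{Chi squared, dissimilarity ranking, data processing, quantum divergence}

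\begin{abstract}
We determine all non-trivial, continuous, complete rankings of pairs of finite distributions (with positive reference) that respect data processing and are invariant under two operations: halving the deviation from the reference and taking tensor squares. They are given by $\chi^2$, by the largest ratio and by the smallest ratio. For density matrices, the same conditions leave exactly the two extreme ratios and a one-parameter family of quantum $\chi^2$ divergences.
\end{abstract}

\maketitle

\section{Introduction}

Let $\FF$ be $\QQ$ or $\RR$. A \emph{classical pair} $a=(p,\pi)$ consists of an observed distribution $p$ and a reference distribution $\pi$ on the same finite set of categories, with components in $\FF$ and $\pi_i>0$ for all $i$. The number of categories may differ from one pair to another. The pair is \emph{perfect} if $p=\pi$. Three familiar indices of its dissimilarity are
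$$\chi^2(a)=\sum_i\frac{(p_i-\pi_i)^2}{\pi_i},\qquad h(a)=\max_i\frac{p_i}{\pi_i}-1,\qquad \ell(a)=1-\min_i\frac{p_i}{\pi_i}.$$

A \emph{quantum pair} $a=(\rho,\sigma)$ consists of two density matrices (complex, positive semidefinite, of trace one) of the same finite size, with $\sigma$ invertible. Classical pairs are the diagonal case. Put $\delta=\rho-\sigma$. Then $h(a)$ and $-\ell(a)$ are defined as the largest and the smallest eigenvalue of $\sigma^{-1/2}\delta\sigma^{-1/2}$. The index $\chi^2$ has many extensions, among which are
$$Q_\theta(a)=\Tr\big(\delta\,\sigma^{\theta-1/2}\,\delta\,\sigma^{-\theta-1/2}\big),\qquad 0\le\theta\le 1/2,$$
studied in \cite{TKRWV}.

A \emph{dissimilarity ranking} is a complete and transitive relation $\rk$ on all classical pairs, or on all quantum pairs. We read $a\rk b$ as ``the fit is at least as bad in $a$ as in $b$'' and write $\succ$ for the strict part. In this paper, we consider rankings that respect data processing and that are invariant under two operations: halving the deviation and taking the tensor square. We show that, if such a ranking is non-trivial and continuous, it is the ranking by $\chi^2$, $h$ or $\ell$ in the classical case, and by some $Q_\theta$, $h$ or $\ell$ in the quantum case. Without continuity, it can differ from these only by breaking ties.

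As a numerical measure, $\chi^2$ has been characterized in \cite{KMR} and by Bouyssou, Marchant and Pirlot \cite{BMP}. The latter use a parallelogram identity, which makes the measure quadratic, and a condition prescribing the weights $1/\pi_i$. They mention rankings as a further subject of interest. Here the square and the weights are both derived from ordinal conditions. The price is that the number of categories, which is fixed in \cite{BMP}, has to vary.

The ordinal characterizations of related indices in \cite{CDF,FV,TLV} rest on separability across categories. Other results assume numerical structure. The theorems of \v{C}encov \cite{Cencov} and Petz \cite{Petz} start from a quadratic form. The $f$-divergences that have a product formula are determined in \cite{CCY}. The closest result is that of \cite{MPST}: an additive divergence that respects data processing and is finite on pairs with bounded likelihood ratios is, on these pairs, a mixture of R\'enyi divergences. See \cite{AddQ} for additive quantum divergences. We assume none of these structures. In particular, our conditions never involve the product of two different pairs.

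The conditions and the theorems are stated in Section 2. Section 3 is about the independence of the conditions and Section 4 comments on the results. The proofs are in Section 5.

\section{Axioms and results}

The conditions are written for pairs $(p,\pi)$ and, except for the last one, read in the same way for matrices. A \emph{channel} $\Phi$ is a stochastic matrix with entries in $\FF$ in the classical case, and a completely positive trace-preserving map in the quantum case. It may change the number of categories. We put $\Phi a=(\Phi p,\Phi\pi)$.

\begin{ax}
\emph{Data Processing.} If $\Phi$ is a channel and $\Phi a$ is a pair, then $a\rk\Phi a$.
\end{ax}

For classical pairs, this says that merging categories never worsens the fit, and that splitting a category in the same proportions for $p$ and $\pi$ has no effect. It holds for $h$ and $\ell$ because channels preserve inequalities $p\le\lambda\pi$ and $p\ge\lambda\pi$. It holds for $\chi^2$ by Jensen's inequality, and for $Q_\theta$, $0\le\theta\le1/2$, by \cite{Petz,TKRWV}.

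For $t\in[0,1]\cap\FF$, let $a_t=(tp+(1-t)\pi,\pi)$. Suppose that we pool a sample with a perfectly fitting sample of the same size. This turns $a$ into $a_{1/2}$. The next condition asks that doing so on both sides leave a comparison unchanged.

\begin{ax}
\emph{Halving.} $a\rk b$ iff $a_{1/2}\rk b_{1/2}$.
\end{ax}

Suppose now that we tabulate the ordered couples of observations of a sample instead of the observations. No data are added or lost, and $a$ becomes $a^{\otimes2}=(p\otimes p,\pi\otimes\pi)$.

\begin{ax}
\emph{Squaring.} $a\rk b$ iff $a^{\otimes2}\rk b^{\otimes2}$.
\end{ax}

Squaring is weaker than additivity. It holds, for instance, for the maximum of two R\'enyi divergences. Our indices satisfy both conditions. Indeed, $Q_\theta(a_t)=t^2Q_\theta(a)$, $h(a_t)=th(a)$ and $\ell(a_t)=t\ell(a)$, while
$$1+Q_\theta=\Tr\big(\rho\,\sigma^{\theta-1/2}\rho\,\sigma^{-\theta-1/2}\big),\qquad 1+h\qquad\text{and}\qquad 1-\ell$$
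are multiplicative under tensor products. These formulas also show that the indices satisfy the next two conditions.

\begin{ax}
\emph{Non-triviality.} There are pairs $a\succ b$ such that $b$ is not perfect.
\end{ax}

\begin{ax}
\emph{Continuity.} If $a\succ b$, then $a_t\rk b$ for some $t<1$.
\end{ax}

We say that $\rk$ \emph{refines} an index $f$ if $f(a)>f(b)$ implies $a\succ b$ or, equivalently, if $a\rk b$ implies $f(a)\ge f(b)$. It is \emph{represented} by $f$ if $a\rk b$ is equivalent to $f(a)\ge f(b)$. Our first result is about classical pairs.

\begin{thm}\label{T1}
A ranking of classical pairs that satisfies Data Processing, Halving, Squaring and Non-triviality refines $\chi^2$, $h$ or $\ell$. It satisfies these conditions and Continuity iff it is represented by $\chi^2$, $h$ or $\ell$.
\end{thm}

For matrices, the quadratic extensions of $\chi^2$ that respect data processing already form an infinite-dimensional family \cite{Petz}, and our conditions do not ask for a quadratic one. Nevertheless, a single parameter remains.

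\begin{thm}\label{T2}
A ranking of quantum pairs that satisfies Data Processing, Halving, Squaring and Non-triviality refines $h$, $\ell$ or $Q_\theta$ for some $\theta\in[0,1/2]$. It satisfies these conditions and Continuity iff it is represented by one of these indices.
\end{thm}

The indices $h$ and $\ell$ look at one category only. The following condition, which $\chi^2$ satisfies by strict convexity, rules them out.

\begin{ax}
\emph{Strict Merging.} If $b$ is obtained from a classical pair $a$ by merging two categories with $p_i/\pi_i\neq p_j/\pi_j$, then $a\succ b$.
\end{ax}

\begin{thm}\label{T3}
A ranking of classical (resp.\ quantum) pairs satisfies Data Processing, Halving, Squaring, Continuity and Strict Merging iff it is represented by $\chi^2$ (resp.\ by $Q_\theta$ for some $\theta\in[0,1/2]$).
\end{thm}

For numerical measures, we obtain the solution of a system of functional equations with three unknown functions.

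\begin{thm}\label{T4}
Let $f$ be a real function on the classical pairs with $\FF=\RR$ (resp.\ on the quantum pairs). Assume that channels do not increase $f$, and that $t\mapsto f(a_t)$ is continuous and strictly increasing on $[0,1]$ whenever $a$ is not perfect. There are functions $F$ and $G$ such that
$$f(a_{1/2})=F(f(a))\qquad\text{and}\qquad f(a^{\otimes2})=G(f(a))\qquad\text{for all }a$$
iff $f$ is a strictly increasing function of one of the indices in Theorem~\ref{T1} (resp.\ Theorem~\ref{T2}).
\end{thm}

\section{Independence of the axioms}

For each condition of Theorem~\ref{T3}, we give a ranking of classical pairs that satisfies the other four.
\begin{itemize}
\item Data Processing: rank by the number of categories, then by $\chi^2$.
\item Halving: rank by $\sum_ip_i\log(p_i/\pi_i)$.
\item Squaring: rank by $\sum_i|p_i-\pi_i|^3/\pi_i^2$.
\item Continuity: rank by $\chi^2$, then by $m_3=\sum_i(p_i-\pi_i)^3/\pi_i^2$. Squaring holds because $1+3\chi^2+m_3$ is multiplicative. Data Processing holds because a channel that preserves $\chi^2$ preserves the law of $p_i/\pi_i$ under $\pi$.
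\item Strict Merging: rank by $h$.
\end{itemize}
None of these rankings is represented by $\chi^2$, so each violates the remaining condition. This is clear for the first. The others separate the pairs $((1,0),(\frac12,\frac12))$ and $((\frac25,\frac35),(\frac1{10},\frac9{10}))$, which both have $\chi^2=1$.

In the quantum case one can use, in the same order: the size, then $Q_0$; the relative entropy; $Q_0+Q_{1/2}$; $Q_0$, then $Q_{1/2}$; and $h$. The first four examples of each list also serve for Theorems~\ref{T1} and~\ref{T2}. The ranking with two classes, the perfect pairs and the others, violates only Non-triviality among the conditions of these two theorems.

\section{Discussion}

For a given reference and sample size, the exact $p$-value of a test depends only on how the statistic ranks the samples. Theorem~\ref{T3} therefore singles out Pearson's test without any assumption on the numerical scale of the statistic. It does not say how samples of different sizes should be weighted. That is the role of the homogeneity condition in \cite{BMP}.

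The three solutions in Theorem~\ref{T1} are well known in apportionment. If $p$ gives the seat shares and $\pi$ the vote shares, then $\chi^2$, $h$ and $\ell$ are minimized by the methods of Sainte-Lagu\"e, D'Hondt and Adams, respectively \cite{BY}.

In Theorem~\ref{T2}, $\log(1+Q_0)$ and $\log(1+Q_{1/2})$ are the sandwiched and the Petz R\'enyi divergences of order 2. Every $Q_\theta$ is a quadratic form in $\delta$. So the parallelogram identity, which is assumed in \cite{BMP} and in \cite{Petz}, holds in a suitable scale for every ranking in Theorem~\ref{T3}.

Our proofs use tensor powers of arbitrarily high order. They give no characterization for a fixed number of categories.

\section{Proofs}

We begin with classical pairs. Let $\UU$ be the set of (laws of) non-zero, centred, finitely valued random variables with values and probabilities in $\FF$. Put
$$\chi(U)=(\E U^2)^{1/2},\qquad h(U)=\max U,\qquad \ell(U)=-\min U.$$
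The \emph{deviation} of a non-perfect pair is the variable equal to $p_i/\pi_i-1$ with probability $\pi_i$. The variables so obtained are the $U\in\UU$ with $\ell(U)\le1$, which we call \emph{admissible}. Taking $U,V$ independent, put $U\oplus V=U+V$ and, if both are admissible, $U\otimes V=(1+U)(1+V)-1$. The powers $U^{\oplus n}$ and $U^{\otimes n}$ are formed with independent copies. If $a$ has deviation $U$, then $a_t$ and $a^{\otimes2}$ have deviations $tU$ and $U^{\otimes2}$. Let $R$ be equal to $\pm1$ with equal probabilities, and let $\DD=\{2^k:k\in\mathbb Z\}$.

We say that $U$ \emph{dominates} $V$, and write $U\dom V$, if $\E(U-c)_+\ge\E(V-c)_+$ for all real $c$. Equivalently, $\E\varphi(U)\ge\E\varphi(V)$ for all convex $\varphi$. By Blackwell's theorem \cite{Blackwell}, the deviation of $a$ dominates that of $b$ iff a stochastic matrix maps $a$ to $b$. This is a linear feasibility problem, so the matrix can be taken with entries in $\FF$.

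\begin{lemma}\label{L:cx}
Let $U,V,U_1,\dots,U_n\in\UU$.
\begin{enumerate}
\item[(a)] $\lambda U\dom U$ for $\lambda\ge1$, and $nU\dom U^{\oplus n}$.
\item[(b)] If $U$ takes two values, $h(V)\le h(U)$ and $\ell(V)\le\ell(U)$, then $U\dom V$. Any $U$ dominates all $V$ for which $\max|V|$ is small enough.
\item[(c)] If $c>0$ and $\PP(U\le-c)\ge1/2$, then $U\dom cR$.
\item[(d)] If $h(V)<h(U)$ and $\ell(V)<\ell(U)$, then $U\dom V^{\oplus k}/k$ for all large $k$.
\item[(e)] Let $0<\varepsilon<1$ and $W=U_1\oplus\dots\oplus U_n$. For all small $t>0$,
$$(1+\varepsilon)tW\dom(tU_1)\otimes\dots\otimes(tU_n)\dom(1-\varepsilon)tW.$$
\end{enumerate}
\end{lemma}

\begin{proof}
Jensen's inequality gives (a) and shows that $U$ dominates its conditional expectations. For (b), bound $\varphi$ by its chord; for general $U$, first condition on whether $U>0$. For (c), condition on an event of probability $1/2$ contained in $\{U\le-c\}$, randomizing if necessary.

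(d) The continuous function $\E(U-c)_+-(-c)_+$ is non-negative, and it is positive on $[-\ell(V),h(V)]$. The same function for $V^{\oplus k}/k$ vanishes outside this interval and is at most $\E|V^{\oplus k}|/k$, which tends to $0$.

(e) The product is $t(W+Z_t)$, where $W$ and $Z_t$ are centred functions on a fixed finite space and $Z_t\to0$. Channels act linearly on deviations. By (b), for small $t$ there are channels $\Phi_\pm$ that fix the reference and map $W$ to $\pm Z_t/\varepsilon$. The channel $(\mathrm{id}+\varepsilon\Phi_+)/(1+\varepsilon)$ maps $(1+\varepsilon)W$ to $W+Z_t$. The channel $(1-\varepsilon)\sum_{k\ge0}\varepsilon^k\Phi_-^k$ maps $W+Z_t=(\mathrm{id}-\varepsilon\Phi_-)W$ to $(1-\varepsilon)W$.
\end{proof}

From now on, $\rk$ satisfies Data Processing, Halving, Squaring and Non-triviality. Pairs with the same deviation are tied. We extend $\rk$ to $\UU$ by writing $U\rk V$ if $tU\rk tV$ for some $t\in\DD$ that makes both admissible. By Halving, the choice of $t$ does not matter. The extension is complete and transitive, and
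\begin{gather}
U\dom V\ \Rightarrow\ U\rk V,\qquad\qquad U\rk V\iff 2U\rk2V,\label{e:basic}\\
U\rk V\iff U^{\otimes m}\rk V^{\otimes m}\qquad(U,V\text{ admissible},\ m\in\DD,\ m\ge1).\label{e:power}
\end{gather}

Moreover, $2U\succ U$ for all $U$. Otherwise all $tU$, $t\in\DD$, would be tied. By Lemma~\ref{L:cx}(b), every $V$ lies between two of them, which contradicts Non-triviality. By Data Processing, the perfect pairs are tied and minimal, so they lie strictly below all other pairs. We can therefore ignore them.

Let $\nu(U)$ be the largest $\lambda\in\DD$ with $U\rk\lambda R$. Then $\nu(2U)=2\nu(U)$, and $U\rk V$ implies $\nu(U)\ge\nu(V)$.

\begin{lemma}\label{L:beta}
There is a real $\beta\le1$ such that, for all $U\in\UU$ and all integers $n\in\DD$,
$$n^\beta\nu(U)/64\le\nu(U^{\oplus n})\le64\,n^\beta\nu(U).$$
\end{lemma}

\begin{proof}
If $U\rk V$ and $t\in\DD$ is small, then
$$2tU^{\oplus n}\dom(tU)^{\otimes n}\rk(tV)^{\otimes n}\dom tV^{\oplus n}/2,$$
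so $4\nu(U^{\oplus n})\ge\nu(V^{\oplus n})$. Applying this to $2\nu(U)R\rk U\rk\nu(U)R$, we see that $\nu(U^{\oplus n})$ is within a factor $8$ of $\nu(U)\nu(R^{\oplus n})$. In particular, $\gamma_j=\log_2\nu(R^{\oplus2^j})$ satisfies $|\gamma_{i+j}-\gamma_i-\gamma_j|\le3$. Thus $\gamma_j+3$ is subadditive and $\gamma_j-3$ is superadditive. By Fekete's lemma, $|\gamma_j-\beta j|\le3$ for some $\beta$. Lemma~\ref{L:cx}(a) gives $\beta\le1$.
\end{proof}

The next two lemmas alternate the two operations. For $t\in\DD$ with $t\ell(U)<1$, let $T_tU=(tU)^{\otimes2}/(2t)$. This map preserves $\rk$, and
$$h(T_tU)=h(U)+\tfrac t2h(U)^2,\qquad\ell(T_tU)=\ell(U)-\tfrac t2\ell(U)^2.$$
These are the Euler schemes with step $t/2$ for $y'=y^2$ and $y'=-y^2$. Let $U_{t,\tau}$ be the result of $\lfloor2\tau/t\rfloor$ applications of $T_t$. For $0<\tau<1/h(U)$, we obtain
\begin{equation}\label{e:flow}
\lim_{t\to0}h(U_{t,\tau})=\frac{h(U)}{1-\tau h(U)},\qquad\lim_{t\to0}\ell(U_{t,\tau})=\frac{\ell(U)}{1+\tau\ell(U)}.
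\end{equation}

Put $\lo(U)=\inf\{\ell(V):V\rk U\}$. Clearly $\lo\le\ell$, $\lo(2U)=2\lo(U)$, and $U\rk V$ implies $\lo(U)\ge\lo(V)$.

\begin{lemma}\label{L:min}
If $\lo$ is not identically zero, then $\rk$ refines $\ell$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:cx}(b), $\lo$ is positive everywhere. It is enough to prove that $\lo=\ell$. Let $g(x)=1-(1-x)^2$. We first show that
\begin{equation}\label{e:lo}
\lo(U^{\otimes2})=g(\lo(U))\qquad\text{if }\ell(U)<1.
\end{equation}
The inequality $\le$ follows from \eqref{e:power} and $\ell(V^{\otimes2})=g(\ell(V))$. Conversely, let $W\rk U^{\otimes2}$ with $\ell(W)<1$, and let $x\in(0,1)\cap\FF$ satisfy $g(x)>\ell(W)$. Let $V\in\UU$ take the two values $-x$ and $y$. As $y\to\infty$, the probability that $V^{\otimes2}=-g(x)$ tends to $1$. Conditioning on this event and using Lemma~\ref{L:cx}(b), we get $V^{\otimes2}\dom W$ for large $y$. Hence $V\rk U$ and $\lo(U)\le x$. This proves \eqref{e:lo}.

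Next, we show that
\begin{equation}\label{e:range}
h(V)<h(U)\ \text{ and }\ \ell(V)<\ell(U)\quad\Rightarrow\quad\lo(V)\le\lo(U).
\end{equation}
By Lemma~\ref{L:cx}(d,e), there are $\varepsilon>0$ and $n\in\DD$ such that $U\dom(1+\varepsilon)V^{\oplus n}/n\dom(tV)^{\otimes n}/(nt)$ for all small $t\in\DD$. By \eqref{e:lo}, $\lo(U)\ge\big(1-(1-t\lo(V))^n\big)/(nt)$. Now let $t\to0$.

Suppose that $\lo(U)<\ell(U)$. By \eqref{e:lo}, the second limit in \eqref{e:flow} also holds with $\lo$ in place of $\ell$. Put $\tau^*=1/h(U)$ and
$$x=\frac{\lo(U)}{1+\tau^*\lo(U)}<y=\frac{\ell(U)}{1+\tau^*\ell(U)}.$$
Since $\lo(U)>0$, we have $x<\lo(U_{t,\tau})<y$ for $\tau$ slightly below $\tau^*$ and small $t$. By the definition of $\lo$, there is $V$ with $x<\lo(V)\le\ell(V)<y$. Fix $V$, take $\tau$ still closer to $\tau^*$, and then take $t$ small. We get $h(U_{t,\tau})>h(V)$, $\ell(U_{t,\tau})>\ell(V)$ and $\lo(U_{t,\tau})<\lo(V)$. This contradicts \eqref{e:range}.
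\end{proof}

\begin{lemma}\label{L:max}
If $\lo$ is identically zero and $\beta=1$, then $\rk$ refines $h$.
\end{lemma}

\begin{proof}
Suppose that $U\rk V$ and $h(U)<h(V)$. Apply \eqref{e:flow} to both, with $\tau$ increasing to $1/h(V)$. This gives sequences $U_k\rk V_k$ such that $\max|U_k|$ is bounded, $h(V_k)\to\infty$ and $\ell(V_k)\to y>0$. By Lemma~\ref{L:cx}(b), $\nu(U_k)$ is bounded, and hence so is $\nu(V_k)$.

Let $\lambda\in\DD$. Since $\lo(\lambda R)=0$, there is $W\rk\lambda R$ with $\ell(W)<y$. For large $k$, Lemma~\ref{L:cx}(d) gives $V_k\dom W^{\oplus n}/n$ for some $n\in\DD$. Then $\nu(V_k)\ge\lambda/64$ by Lemma~\ref{L:beta}. As $\lambda$ is arbitrary, this is a contradiction.
\end{proof}

We say that $U$ \emph{outweighs} $V$ if, with $q=\PP(U=h(U))$,
$$\E\,(U_+)^2\ge4\,\E V^2\qquad\text{and}\qquad h(U)\ge\big(2+4\log(1/q)\big)h(V).$$
The next lemma does not involve $\rk$. The idea of comparing tensor powers by means of Cram\'er's theorem comes from \cite{AN,MPST}.

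\begin{lemma}\label{L:LD}
Suppose $U$ outweighs $V$, and $t>0$ is such that $|tU|,|tV|\le1/2$. Then $(tU)^{\otimes2m}\dom\frac12(tV)^{\otimes m}$ for all large $m$.
\end{lemma}

\begin{proof}
Let $X=1+tU$ and $Y=1+tV$. We first check that $\E X^\alpha\ge\E Y^\alpha$ for all $\alpha\ge1$. Suppose $\alpha th(V)\le1/2$. Then $y^{\alpha-2}\le2$ between the extreme values of $Y$, and $y^{\alpha-2}\ge1/2$ on $[1,2]$. Taylor's formula gives
$$\E Y^\alpha\le1+\alpha(\alpha-1)t^2\E V^2\le1+\tfrac14\alpha(\alpha-1)t^2\E\,(U_+)^2\le\E X^\alpha.$$
If $\alpha th(V)>1/2$, then $\E X^\alpha\ge qe^{\alpha th(U)/2}\ge e^{\alpha th(V)}\ge\E Y^\alpha$.

Let $S_m$ be a sum of $m$ independent variables, each equal to $\log x$ with probability $x\PP(X=x)$. The mean of a summand is $d=\E X\log X>0$ and its maximum is $b=\log\max X$. Put $I(x)=\sup_{s\ge0}(sx-\log\E X^{1+s})$. This convex function is zero at $d$, positive beyond $d$, finite up to $b$ and infinite beyond $b$. By Cram\'er's theorem \cite[Section 2.2]{DZ}, $m^{-1}\log\PP(S_m\ge mx)\to-I(x)$ for $x<b$. The convergence is uniform on compact subsets of $(-\infty,b)$, because the functions are monotone and the limit is continuous.

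We must show that $u(c)\ge v(c)$ for all $c$, where
$$u(c)=\E(X_1\cdots X_{2m}-c)_+,\qquad v(c)=\tfrac12\E(Y_1\cdots Y_m+1-2c)_+.$$
For $c\le1/2$, we have $v(c)=1-c\le u(c)$. Let $c=e^{mx}>1/2$. Then $v(c)\le1/2$ and
$$u(c)\ge\tfrac34\PP(S_{2m}\ge mx+\log4).$$
By the law of large numbers, this settles all $x\le3d/2$ when $m$ is large. For $x>3d/2$, we have $2c-1\ge c$, so $v(c)\le c^{-s}(\E Y^{1+s})^m$ for all $s\ge0$. Hence $v(c)\le e^{-mI(x)}$, which is zero if $x>b$. Finally, uniformly for $3d/2<x\le b$,
$$u(c)\ge\tfrac34\PP\big(S_m\ge m(x-d/2)\big)\,\PP\big(S_m\ge md/2+\log4\big)=e^{-mI(x-d/2)+o(m)}.$$
By convexity, $I(x)-I(x-d/2)\ge I(3d/2)>0$. So $u(c)\ge v(c)$ in this range too, when $m$ is large.
\end{proof}

\begin{lemma}\label{L:chi}
If $\beta<1$, then $\rk$ refines $\chi$.
\end{lemma}

\begin{proof}
Throughout, $m$ and $n$ are integers in $\DD$.

\emph{Step 1: if $U$ outweighs $V$, then $8U\rk V$.} Fix a small $t\in\DD$ and put $V_m=(tV)^{\otimes m}$. With $r=\E\sqrt{1+tV}<1$, Markov's inequality gives $\PP(V_m>-1/2)\le\sqrt2\,r^m$. For large $m$, choose $n$ with $1/4<n\sqrt2\,r^m\le1/2$. By Lemma~\ref{L:cx}(c), $V_m^{\oplus n}\dom(n/2)R$. By Lemma~\ref{L:beta}, $\nu(V_m)\ge n^{1-\beta}/128$, which grows exponentially in $m$. Hence $\nu(V_{2m})>2\nu(V_m)$ for infinitely many $m$. For such an $m$, large enough, Lemma~\ref{L:LD} gives
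$$(tU)^{\otimes4m}\dom V_{2m}/2\succ V_m.$$
By \eqref{e:power}, $(tU)^{\otimes4}\rk tV$. By Lemma~\ref{L:cx}(a,e), $8tU\dom(tU)^{\otimes4}$.

\emph{Step 2: if $\chi(U)>\chi(V)$ and $h(U)>h(V)$, then $U\succ V$.} We may assume that both are admissible. We have
\begin{equation}\label{e:growth}
\chi(U^{\otimes m})^2=(1+\chi(U)^2)^m-1,\qquad h(U^{\otimes m})=(1+h(U))^m-1.
\end{equation}
The negative part of $U^{\otimes m}$ is at most $1$, and its maximum has probability $q^m$. So $U^{\otimes m}$ outweighs $16V^{\otimes m}$ for large $m$. By Step 1, $U^{\otimes m}\rk2V^{\otimes m}\succ V^{\otimes m}$, and \eqref{e:power} applies.

\emph{Step 3: the size of $\nu$.} Let $W$ satisfy $h(W)\ge\chi(W)$. Choose $n,\lambda\in\DD$ with
$$n\le h(W)^2/\chi(W)^2<2n,\qquad\lambda n\le h(W)<2\lambda n.$$
For $W_0=\lambda R^{\oplus n}$, we have $h(W_0)=\lambda n$ and $\chi(W_0)=\lambda\sqrt n$. Step 2 gives $2W_0\succ W\succ W_0/2$. By Lemma~\ref{L:beta}, $\nu(W)$ is within a constant factor of $\lambda n^\beta$, hence of $\chi(W)^{2-2\beta}h(W)^{2\beta-1}$.

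An admissible $W$ has $\chi(W)^2\le h(W)$. So the estimate applies to $W=U^{\otimes m}$ for admissible $U$ and large $m$. By \eqref{e:growth}, $m^{-1}\log\nu(U^{\otimes m})$ tends to
$$D(U)=(1-\beta)\log(1+\chi(U)^2)+(2\beta-1)\log(1+h(U)).$$

\emph{Step 4: $\beta=1/2$.} By \eqref{e:basic} and \eqref{e:power}, $U\rk V$ implies $D(tU)\ge D(tV)$ for all small $t\in\DD$. Dividing by $t$ and letting $t\to0$, we get $(2\beta-1)h(U)\ge(2\beta-1)h(V)$. The case $U=2V$ shows that $\beta\ge1/2$. If $\beta>1/2$, then $\rk$ refines $h$. But then $R^{\oplus n}\succ(n/2)R$ for all $n$, which contradicts $\beta<1$. So $\beta=1/2$, and $D(tU)\ge D(tV)$ says that $\chi(U)\ge\chi(V)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T1}]
Lemmas~\ref{L:min}, \ref{L:max} and~\ref{L:chi} cover all cases, so $\rk$ refines one of the three indices, say $f$. Assume Continuity, and suppose that $f(a)=f(b)>0$ and $a\succ b$. Then $a_t\rk b$ for some $t<1$, although $f(a_t)<f(b)$. This is impossible, so $f$ represents $\rk$. The converse was checked in Section 2.
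\end{proof}

We turn to quantum pairs and take $\FF=\RR$. A \emph{quantum deviation} is a couple $A=(\delta,\sigma)$, where $\sigma$ is an invertible density matrix and $\delta\ne0$ is Hermitian with trace zero. It is admissible if $\sigma+\delta\ge0$. Linear combinations of deviations with the same $\sigma$ are taken on the first component. For $B=(\delta',\sigma')$, put
$$A\oplus B=(\delta\otimes\sigma'+\sigma\otimes\delta',\ \sigma\otimes\sigma').$$
If both are admissible, $A\otimes B$ is the deviation of the product pair. Write $A\dom B$ if some channel maps $\delta$ to $\delta'$ and $\sigma$ to $\sigma'$. For given $A$ and $\sigma'$, the attainable $\delta'$ form a convex set containing $0$.

We identify $\UU$ with the diagonal deviations. A \emph{commuting} deviation, that is, one with $\delta\sigma=\sigma\delta$, is unitarily equivalent to a diagonal one. The norm $\|A\|=Q_{1/2}(A)^{1/2}=(\Tr\delta\sigma^{-1}\delta)^{1/2}$ is not increased by channels. The construction of $V$ in (b) below is Matsumoto's reverse test \cite{Matsumoto}.

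\begin{lemma}\label{L:q}
Let $A=(\delta,\sigma)$ and $B=(\delta',\sigma')$.
\begin{enumerate}
\item[(a)] Let $\Psi$ be completely positive, with $\Psi(\delta)=\delta'$, $\Psi(\sigma)\le c\sigma'$ and $\Tr\Psi(X)\le c\Tr X$ for all $X\ge0$. Then $cA\dom B$.
\item[(b)] There is $V\in\UU$ with $V\dom A$, $\chi(V)=\|A\|$, $h(V)=h(A)$ and $\ell(V)=\ell(A)$. There are $U,U'\in\UU$ dominated by $A$ with $h(U)=h(A)$ and $\ell(U')=\ell(A)$.
\item[(c)] Lemma~\ref{L:cx}(e) holds for quantum deviations.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\sigma'-\Psi(\sigma)/c$ as a non-negative multiple of a density matrix $\tau$, and use the channel $X\mapsto\Psi(X)/c+(\Tr X-\Tr\Psi(X)/c)\tau$.

(b) Let $(e_i)$ be an orthonormal eigenbasis of $\sigma^{-1/2}\delta\sigma^{-1/2}$, with eigenvalues $v_i$. Let $V=v_i$ with probability $\pi_i=e_i^*\sigma e_i$. The channel that sends category $i$ to $\sigma^{1/2}e_ie_i^*\sigma^{1/2}/\pi_i$ maps $V$ to $A$. For $U$ and $U'$, use the two-outcome measurement given by the projection onto $\sigma^{-1/2}e_i$, where $v_i$ is the largest or the smallest eigenvalue.

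(c) By (b) and Lemma~\ref{L:cx}(b), a quantum deviation dominates all small enough deviations with the same reference. This is all that the proof of Lemma~\ref{L:cx}(e) needs.
\end{proof}

Let $\rk$ now be a ranking of quantum pairs satisfying our four conditions. It extends to quantum deviations as before, and \eqref{e:basic} and \eqref{e:power} hold. By Lemma~\ref{L:q}(b), its restriction to $\UU$ is non-trivial, so Theorem~\ref{T1} applies to it. In Lemmas~\ref{L:N}--\ref{L:Laplace}, we assume that this restriction refines $\chi$. We put
$$N(A)=\inf\{\chi(U):U\in\UU,\ U\rk A\}.$$

\begin{lemma}\label{L:N}
The ranking refines $N$, and $N=\chi$ on $\UU$. We have $0<N(A)\le\|A\|$ and $N(2A)=2N(A)$. For integers $n\in\DD$, we have $N(A^{\oplus n})\ge\frac12\sqrt n\,N(A)$ and, if $A$ is admissible,
\begin{equation}\label{e:N}
1+N(A^{\otimes n})^2=(1+N(A)^2)^n.
\end{equation}
\end{lemma}

\begin{proof}
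The first two sentences follow from the definition and Lemma~\ref{L:q}(b). We have $U\succ A$ if $\chi(U)>N(A)$, and $A\succ U$ if $\chi(U)<N(A)$. Since $\chi$ takes every positive value on admissible elements of $\UU$, \eqref{e:N} follows from \eqref{e:power} and \eqref{e:growth}. By Lemma~\ref{L:q}(c), $2tN(A^{\oplus n})\ge N((tA)^{\otimes n})$ for small $t\in\DD$. Divide by $t$ and let $t\to0$.
\end{proof}

No triangle inequality for $N$ is available at this point. The next two lemmas replace it.

\begin{lemma}\label{L:absorb}
Let $W$ be a quantum deviation and $U,V\in\UU$. If $W\dom U$ and $U$ outweighs $V$, then $N(W\oplus V)\le4N(W)$.
\end{lemma}

\begin{proof}
Fix a small $t\in\DD$ and let $m\in\DD$ be large. Let $(\rho,\sigma)$ and $(p,\pi)$ be the pairs with deviations $(tW)^{\otimes m}$ and $(tV)^{\otimes m}$, the second one being diagonal. By Lemma~\ref{L:LD},
$$(tW)^{\otimes4m}\dom(tW)^{\otimes m}\otimes\big(\tfrac12(tV)^{\otimes m}\big)=(\delta,\sigma\otimes\pi),$$
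where $\delta=\rho\otimes(p+\pi)/2-\sigma\otimes\pi$. Measuring each copy and using the law of large numbers, we find a projection $P$ with $v=\Tr P(\rho-\sigma)\ge1/2$. Put $M=p(p+\pi)^{-1}$ and
\begin{multline*}
\Psi(X)=(1\otimes M^{1/2})X(1\otimes M^{1/2})+\frac{\Tr\big((P\otimes1)X\big)}{v}\,\sigma\otimes M\pi\\
+\frac{\Tr\big(((1-P)\otimes1)X\big)}{2v}\,\sigma\otimes\pi.
\end{multline*}
Then $\Psi(\delta)=(\rho\otimes p-\sigma\otimes\pi)/2$, and Lemma~\ref{L:q}(a) applies with $c=4$. Hence $8(tW)^{\otimes4m}\dom(tW\otimes tV)^{\otimes m}$. Using \eqref{e:N} and letting $m\to\infty$, we get
$$1+N(tW\otimes tV)^2\le(1+t^2N(W)^2)^4.$$
By Lemma~\ref{L:q}(c), $N(tW\otimes tV)\ge tN(W\oplus V)/2$. Now let $t\to0$.
\end{proof}

For $A=(\delta,\sigma)$ and $B=(\delta',\sigma')$, write $A\conv B$ if there are channels $\Phi_K$ with
$$\Phi_K(\sigma^{\otimes K})=\sigma'^{\otimes K},\qquad\|\Phi_K(A^{\oplus K})-B^{\oplus K}\|=o(\sqrt K)\quad(K\to\infty).$$
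Composing channels, we see that $A\dom A'\conv B'\dom B$ implies $A\conv B$. Averaging them, we see that if $A\conv B_i$ for $i=1,\dots,k$, with a common $\sigma'$, then $kA\conv\sum_iB_i$.

\begin{lemma}\label{L:approx}
If $A\conv B$, then $N(B)\le16N(A)$.
\end{lemma}

\begin{proof}
Choose $U_0\in\UU$ with $A\dom U_0$. Fix a small $r\in\DD$, let $K$ tend to infinity through powers of $4$, and put
$$t=r/\sqrt K,\qquad W=(tA)^{\otimes K},\qquad U=(tU_0)^{\otimes K}.$$
Then $W\dom U$. The $2^K$ terms in the expansion of $(\sigma+t\delta)^{\otimes K}$ are orthogonal for the inner product that defines $\|\cdot\|$. Hence
\begin{equation}\label{e:lin}
\|W-tA^{\oplus K}\|^2=(1+t^2\|A\|^2)^K-1-Kt^2\|A\|^2=O(r^4),
\end{equation}
uniformly in $K$. So $Z=tB^{\oplus K}-\Phi_K(W)$ satisfies $\limsup_K\|Z\|=O(r^2)$. Since $\Phi_K(W)$ comes from a pair of density matrices, we also have $h(Z)\le tKh(B)+1=O(\sqrt K)$.

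Suppose $Z\ne0$, and let $V\dom Z$ be given by Lemma~\ref{L:q}(b). By the central limit theorem and \eqref{e:lin} applied to $U_0$,
$$\liminf_K\big(\E\,(U_+)^2\big)^{1/2}\ge r\chi(U_0)/\sqrt2-O(r^2).$$
Moreover, $h(U)$ grows exponentially in $\sqrt K$, while $-\log\PP(U=h(U))=O(K)$. Therefore $U$ outweighs $V$ when $r$ is small and $K$ is large. Since $W\oplus V$ dominates $\Phi_K(W)$ and $Z$, it dominates their average $tB^{\oplus K}/2$. By Lemmas~\ref{L:N} and~\ref{L:absorb},
$$rN(B)/2\le N(tB^{\oplus K})\le8N(W)\le8\big(e^{r^2N(A)^2}-1\big)^{1/2}.$$
These inequalities are immediate if $Z=0$. Divide by $r$ and let $r\to0$.
\end{proof}

Write $A=(\delta,\sigma)$ in an eigenbasis of $\sigma$, with eigenvalues $\sigma_i$. We call $\log(\sigma_i/\sigma_j)$ the \emph{frequency} of the entry $(i,j)$. For a matrix $X$, let $X_\omega$ be obtained by keeping only the entries of frequency $\omega$. The \emph{weight} of $A$ at $\omega$ is
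$$w_A(\omega)=\sum_{i,j:\ \log(\sigma_i/\sigma_j)=\omega}\frac{|\delta_{ij}|^2}{\sqrt{\sigma_i\sigma_j}}.$$
The next lemma uses an idea from quantum local asymptotic normality \cite{GJK}: normalized sums of observables behave like oscillators, whose states can be exchanged.

\begin{lemma}\label{L:swap}
Let $\omega>0$, and let $B=(\delta',\sigma')$ satisfy $\delta'=\delta'_\omega+\delta'_{-\omega}$. If $w_A(\omega)\ge w_B(\omega)$, then $A\conv B$.
\end{lemma}

\begin{proof}
Replacing $B$ by a larger multiple, we may assume that both weights are equal to $w>0$. Put $G=\sigma^{-1/2}\delta\sigma^{-1/2}$, define $G'$ likewise, and put $F=G_\omega+G_{-\omega}$ and $\kappa=2w\sinh(\omega/2)$. Since $\Tr\sigma[X,Y]=\sum_{i,j}(\sigma_i-\sigma_j)X_{ij}Y_{ji}$, we have
\begin{equation}\label{e:comm}
\Tr\sigma[G_{\pm\omega},G]=\Tr\sigma[G_{\pm\omega},F]=\Tr\sigma'[G'_{\pm\omega},G']=\pm\kappa.
\end{equation}

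Consider $K$ copies of each system, with $\Sigma=\sigma^{\otimes K}\otimes\sigma'^{\otimes K}$ and the norm $|Y|=(\Tr\Sigma Y^*Y)^{1/2}$. For a matrix $X$ on one of the two systems, let $\widehat X$ be $K^{-1/2}$ times the sum of its $K$ copies. If $X$ has mean zero in the reference state, then $|\widehat X|$ does not depend on $K$. The operator
$$J=\big(\widehat G_\omega\widehat G'_{-\omega}-\widehat G_{-\omega}\widehat G'_\omega\big)/\kappa$$
is skew-Hermitian and commutes with $\Sigma$. So conjugation by $e^{sJ}$ preserves $|\cdot|$.

For $X,Y$ on the same system, $[\widehat X,\widehat Y]$ is the average of the $K$ copies of $[X,Y]$. It differs from its mean by $O(K^{-1/2})$ in norm. The norm is multiplicative across the two systems, so \eqref{e:comm} gives, up to errors of norm $O(K^{-1/2})$,
$$[J,\widehat F]\approx\widehat G',\qquad[J,\widehat G']\approx-\widehat F,\qquad[J,\widehat G-\widehat F]\approx0.$$
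Let $Y(s)=\widehat G-\widehat F+(\cos s)\widehat F+(\sin s)\widehat G'$. Then the derivative of $e^{-sJ}Y(s)e^{sJ}$ has norm $O(K^{-1/2})$, uniformly in $s$. With $s_0=\arccos0$ and $u=e^{s_0J}$, we obtain
$$\big|u\widehat Gu^*-(\widehat G-\widehat F+\widehat G')\big|=O(K^{-1/2}).$$

Let $\Phi_K(X)$ be the partial trace of $u(X\otimes\sigma'^{\otimes K})u^*$ over the first system. This channel maps $\sigma^{\otimes K}$ to $\sigma'^{\otimes K}$. It maps the first component of $A^{\oplus K}$ to the partial trace of $\sqrt K\,\Sigma^{1/2}u\widehat Gu^*\Sigma^{1/2}$. The term $\widehat G-\widehat F$ contributes zero, because $\Tr\sigma(G-F)=0$. The term $\widehat G'$ contributes $B^{\oplus K}$. The remainder contributes $O(1)$ in the norm $\|\cdot\|$, because $\|(\Sigma^{1/2}Y\Sigma^{1/2},\Sigma)\|=|Y|$ for Hermitian $Y$ and the partial trace is a channel.
\end{proof}

For admissible $A$, let $\mu_A$ be the symmetric measure on $\RR$ with mass $w_A(\omega)$ at each $\omega\ne0$ and $1+w_A(0)$ at $0$. Its masses are given by the formula for $w_A$ with $\rho=\sigma+\delta$ in place of $\delta$. Hence $\mu_{A^{\otimes m}}$ is the convolution power $\mu_A^{*m}$. Extending the definition of $Q_\theta$ to all real $\theta$, we put
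$$L_A(\theta)=\int e^{\theta\omega}\,d\mu_A(\omega)=1+Q_\theta(A).$$

\begin{lemma}\label{L:Laplace}
Let $A$ and $B$ be admissible, with $A$ non-commuting. If $L_B\le\lambda L_A$ on $\RR$, then $1+N(B)^2\le\lambda(1+N(A)^2)$.
\end{lemma}

\begin{proof}
Let $\Omega>0$ be the largest point of the support of $\mu_A$. Letting $\theta\to\infty$, we see that $\mu_B$ is supported in $[-\Omega,\Omega]$. The Legendre transforms $I_A$ and $I_B$ of $\log L_A$ and $\log L_B$ satisfy $I_B\ge I_A-\log\lambda$, and $I_A$ is continuous on $[-\Omega,\Omega]$.

Fix $\varepsilon>0$ and divide $[0,\Omega]$ into finitely many closed intervals $\Delta$ of positive length at most $\varepsilon$. Cram\'er's theorem \cite[Theorem 2.2.3]{DZ}, applied to the normalized measures, gives
$$\limsup_m\frac{\log\mu_B^{*m}(m\Delta)}m\le-\inf_\Delta I_B,\qquad\liminf_m\frac{\log\mu_A^{*m}(m\Int\Delta)}m\ge-\inf_\Delta I_A.$$
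Write $A^{\otimes m}=(\delta,\sigma)$ and $B^{\otimes m}=(\delta',\sigma')$. The numbers of distinct eigenvalues of $\sigma$ and $\sigma'$ grow polynomially in $m$. So, for large $m$ and each $\Delta$, there are eigenvalues $x>y$ of $\sigma$, with eigenprojections $P_x,P_y$, such that
\begin{equation}\label{e:block}
\log(x/y)\in m\Delta,\qquad\frac{\Tr P_x\delta P_y\delta}{\sqrt{xy}}\ge\lambda^{-m}e^{-\varepsilon m}\mu_B^{*m}(m\Delta).
\end{equation}

Write $B^{\otimes m}=B_1+\dots+B_k$, where the $B_i$ are the non-zero terms among $(\delta'_0,\sigma')$ and $(\delta'_\omega+\delta'_{-\omega},\sigma')$, $\omega>0$. The number $k$ grows polynomially in $m$. Put $\Lambda=\lambda^{m/2}e^{3\varepsilon m}$. We claim that $\Lambda A^{\otimes m}\conv B_i$ for all $i$ when $m$ is large.

Suppose $B_i$ has frequency $\omega>0$, with $\omega\in m\Delta$. Take $x,y$ as in \eqref{e:block}. Replace the eigenvalue $x$ of $\sigma$ by $e^\omega y$ and normalize the trace. The resulting matrix $\tilde\sigma$ satisfies $e^{-\varepsilon m}\sigma\le\tilde\sigma\le e^{\varepsilon m}\sigma$. By Lemma~\ref{L:q}(a) with $\Psi=\mathrm{id}$,
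$$\Lambda A^{\otimes m}\dom(\lambda^{m/2}e^{2\varepsilon m}\delta,\tilde\sigma).$$
By \eqref{e:block}, the right-hand side has weight at least $e^{2\varepsilon m}\mu_B^{*m}(m\Delta)\ge3\mu_B^{*m}(m\Delta)$ at $\omega$. So Lemma~\ref{L:swap} proves the claim for $B_i$.

If $B_i=(\delta'_0,\sigma')$, consider instead
$$\left(\delta'_0\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix},\ \sigma'\otimes\begin{pmatrix}2/3&0\\0&1/3\end{pmatrix}\right).$$
It dominates $B_i$, by Lemma~\ref{L:q}(a) with $\Psi$ the compression of the second factor to the vector $(1,1)/\sqrt2$. Its only frequencies are $\pm\log2$, with weight at most $3\mu_B^{*m}(\{0\})$. For large $m$, the points $0$ and $\log2$ lie in the same interval $m\Delta$. So the previous argument applies, and the claim is proved.

It follows that $k\Lambda A^{\otimes m}\conv B^{\otimes m}$. Rounding $k\Lambda$ up to an element of $\DD$ and using Lemma~\ref{L:approx}, we get $N(B^{\otimes m})\le32k\Lambda N(A^{\otimes m})$. Take $m$th roots and let $m\to\infty$ in $\DD$. By \eqref{e:N}, $1+N(B)^2\le\lambda e^{6\varepsilon}(1+N(A)^2)$. Finally, let $\varepsilon\to0$.
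\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T2}]
Suppose first that the restriction of $\rk$ to $\UU$ refines $h$, and let $h(A)>h(B)$. Lemma~\ref{L:q}(b) gives $U,V\in\UU$ with $A\dom U\succ V\dom B$. So $\rk$ refines $h$. The same argument applies to $\ell$.

Suppose now that the restriction refines $\chi$. By Lemma~\ref{L:N}, it is enough to show that $N^2=Q_\theta$ on admissible deviations, for some $\theta\in[0,1/2]$. On commuting deviations, this holds for every $\theta$.

We know that $N^2\le Q_{1/2}$. We also have $N^2\ge Q_0$. Indeed, keeping only the entries of frequency $0$ is a channel, and its output commutes with the reference. So, for integers $m\in\DD$,
$$(1+N(A)^2)^{2m}\ge\mu_A^{*2m}(\{0\})=\sum_\omega\mu_A^{*m}(\{\omega\})^2\ge L_A(0)^{2m}/k_m,$$
where $k_m$, the number of atoms of $\mu_A^{*m}$, grows polynomially.

If $A$ is non-commuting, then $L_A$ is strictly increasing on $[0,\infty)$. Hence there is a unique $\theta(A)\in[0,1/2]$ with $1+N(A)^2=L_A(\theta(A))$. By Lemma~\ref{L:N}, $\theta(tA^{\otimes m})=\theta(A)$ for all $t,m\in\DD$ with $t\le1\le m$. It remains to show that $\theta(A)$ does not depend on $A$.

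Suppose that $\theta(A)<c<\theta(B)$. Put $u=L_A/L_A(c)$ and $v=L_B/L_B(c)$. The function $\log u$ is convex with positive slope at $c$, and $\log v$ has bounded slope. So there is an integer $n\in\DD$ with $v\le u^n$ on $[c,\infty)$. For an integer $m\in\DD$, choose $s,t\in\DD$ such that $s^2L_A(c)^{nm}$ and $t^2L_B(c)^m$ lie in $(1/4,1]$. Then $A'=sA^{\otimes nm}$ and $B'=tB^{\otimes m}$ are admissible and non-commuting, and
$$\max(1,u^{nm}/4)\le L_{A'}\le1+u^{nm},\qquad v^m/4\le L_{B'}\le1+v^m.$$
Considering $[0,c]$ and $[c,\infty)$ separately, and using symmetry, we get $L_{B'}\le5L_{A'}$ on $\RR$. By Lemma~\ref{L:Laplace},
$$v(\theta(B))^m/4\le L_{B'}(\theta(B))\le5L_{A'}(\theta(A))\le10.$$
This is false for large $m$, since $v(\theta(B))>1$.

The assertion about Continuity follows as in Theorem~\ref{T1}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T3}]
Take a classical pair with four categories and four different ratios $p_i/\pi_i$, and merge the two middle ones. The result is not perfect and has the same values of $h$ and $\ell$. So Strict Merging implies Non-triviality and excludes a representation by $h$ or $\ell$. Now apply Theorems~\ref{T1} and~\ref{T2}.
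\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{T4}]
The formulas in Section 2 give $F$ and $G$ for any strictly increasing function of one of the indices. Conversely, assume that $F$ and $G$ exist. The ranking represented by $f$ satisfies Data Processing, Non-triviality and Continuity, and both operations preserve its ties. We show that they also preserve its strict comparisons.

Let $f(a)>f(b)$, with $a=(p,\pi)$. Perfect pairs minimize $f$, so $f(b)=f(a_t)$ for some $t\in[0,1)$. Then $f(b_{1/2})=f(a_{t/2})<f(a_{1/2})$. The first component of $(a_t)^{\otimes2}$ is
$$t^2\,p\otimes p+t(1-t)(p\otimes\pi+\pi\otimes p)+(1-t)^2\,\pi\otimes\pi.$$
Replacing one factor by $\pi$ is a channel that fixes $\pi\otimes\pi$. So a mixture of channels maps $(a^{\otimes2})_{2t-t^2}$ to $(a_t)^{\otimes2}$. Therefore
$$f(b^{\otimes2})=f\big((a_t)^{\otimes2}\big)\le f\big((a^{\otimes2})_{2t-t^2}\big)<f(a^{\otimes2}).$$
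Thus Halving and Squaring hold, and Theorems~\ref{T1} and~\ref{T2} apply.
\end{proof}

\end{document}
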